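\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bz}{\bm{z}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{The Approximability of K-Means Clustering on Spectral Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

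\begin{document}
\maketitle

\begin{abstract}
Spectral approaches to K-means clustering replace the data by their $K$ leading left singular vectors and partition the rows of this embedding. In this paper, we study how well the resulting problem can be solved in polynomial time when $K$ is part of the input. We first consider the explained variance, which is the objective of the Riemannian formulations of K-means. When the optimal clusters explain a constant fraction of the variance, we prove that the approximation threshold is exactly $1-1/\ee$: a greedy method attains every smaller ratio, and every larger ratio is NP-hard for some constant fraction. Without this condition, the exponential time hypothesis rules out even a factor of $\exp((\log n)^{\eta})$ for every $\eta<1/2$. We then consider the within-cluster cost. We prove that it has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, and we propose a rounding algorithm with ratio $(2+c)/(2-c^2)+\epsilon\le3+\epsilon$, where $c$ is the optimal explained fraction.
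\end{abstract}

\section{Introduction}
K-means clustering groups $n$ samples into $K$ clusters so that the within-cluster sum of squares, called the cost, is as small as possible. Equivalently, it maximizes the variance explained by the centroids. The problem is NP-hard \cite{aloise}. K-means++ approximates the cost within an expected factor of $\mathcal O(\log K)$ \cite{arthur}, and a factor of $1+\epsilon$ is attainable in time exponential in $K$ \cite{kss}. When $K$ is large, general data admit no polynomial-time approximation scheme (PTAS) unless $\mathrm P=\mathrm{NP}$ \cite{acks,johnson}, and the best ratio we know of is $3+\ln2+\epsilon$ \cite{anand}.

In many applications, the input is a spectral embedding, that is, an $n\times K$ matrix with orthonormal columns. Analyses of spectral clustering usually assume an approximate K-means solver for such inputs \cite{lei,psz}. Riemannian methods maximize the explained variance over a matrix manifold \cite{carson,huang}. In particular, the recent work \cite{xu} derived an exact difference-of-convex (DC) penalty model and an algorithm, RADA-DC, that finds its approximate critical points. All experiments in \cite{xu} take spectral embeddings with large $K$ as input, and on them RADA-DC followed by Lloyd's algorithm explains more variance on average than the best of 1000 runs of K-means++. However, neither exactness nor criticality bounds the gap between a computed partition and an optimal one. This raises the question of what any efficient method can guarantee on these inputs.

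Existing results do not answer this question. The hard instances of \cite{acks,johnson} are not spectral embeddings, and passing to $K$ singular vectors does not preserve their distances. Embeddings also have extra structure: each cluster explains at most one of the $K$ units of variance, which suggests the kind of stability that yields a PTAS in \cite{abs}. The work \cite{sinop} gave an algorithm for rounding embeddings, but it measures the error in the spectral norm and not by the K-means objective.

\emph{The main contributions of this paper are the exact approximation threshold for the explained variance on spectral embeddings and a new approximation algorithm for their cost.} Theorem~\ref{thm:np} shows that exceeding the ratio $1-1/\ee$ is NP-hard even when a constant fraction of the variance can be explained, and a greedy method matches this bound (Theorem~\ref{thm:greedy}). Theorem~\ref{thm:eth} shows that, under the exponential time hypothesis, no constant ratio is possible without that condition. For the cost, Corollary~\ref{cor:apx} excludes a PTAS, while Theorem~\ref{thm:cost} gives a ratio of at most $3+\epsilon$.

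Several ingredients come from earlier work. Theorem~\ref{thm:greedy} is a direct combination of \cite{inaba,nwf,gomes} and is included to show that Theorem~\ref{thm:np} is tight. Reductions from covering to clustering, including the use of set systems with small intersections, appear in \cite{acks,johnson,ckl}. The new features of our reduction are that it preserves the entire coverage gap of \cite{feige} in Euclidean space and that its output is exactly isotropic in exactly $K$ dimensions. Our rounding is that of Kleinberg and Tardos \cite{kt}, whose pairwise analysis was applied to correlation clustering in \cite{cao}. The new step is a weighting of the rounded sets that makes the K-means objective pairwise while controlling the number of clusters.

\section{K-Means and Its Hardness on Spectral Embeddings}
In this section, we fix the formulation and then give two reductions, one from maximum coverage and one from the $2\to4$ norm.

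\subsection{K-Means Formulation}
Let $\bA=[\ba_1,\ldots,\ba_n]^\top\in\R^{n\times d}$ and $2\le K\le n$. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_2$ for the spectral norm, and $[n]=\{1,\ldots,n\}$. The formulation used in \cite{huang,xu} is
\begin{equation}\label{eq:km}
 \min_{\bX\in\R^{n\times K}}\ f_{\rm km}(\bX):=-\ip{\bA\bA^\top}{\bX\bX^\top}
 \quad\text{s.t.}\quad \bX^\top\bX=\bI_K,\ \ \bX\bX^\top\one_n=\one_n,\ \ \norm{\bX}_0=n.
\end{equation}
Up to column signs, its feasible points are the normalized indicator matrices of partitions of $[n]$ into $K$ nonempty clusters. For $C\subseteq[n]$, define
\[
 g(C)=\frac1{|C|}\Big\|\sum_{i\in C}\ba_i\Big\|^2,\qquad
 \ell(C)=\sum_{i\in C}\norm{\ba_i}^2-g(C)=\min_{\bz}\sum_{i\in C}\norm{\ba_i-\bz}^2,
\]
with $g(\emptyset)=0$. The \emph{value} of a partition $\{C_j\}$ is $\sum_jg(C_j)=-f_{\rm km}(\bX)$, which for centered data is the explained variance. Its \emph{cost} is $\sum_j\ell(C_j)$. We denote the largest value by $V^*$ and the smallest cost by $L^*=\norm{\bA}^2-V^*$.

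Splitting a cluster never lowers the value, so we may allow fewer than $K$ clusters. Moreover, any $K-1$ disjoint sets $C_j$, together with the complement of their union, form a partition of value at least $\sum_jg(C_j)$.

\begin{definition}
The matrix $\bA$ is a \emph{spectral embedding} if $d=K$ and $\bA^\top\bA=\bI_K$. It is \emph{centered} if $\bA^\top\one_n=\bm0$. Its \emph{explained fraction} is $c=V^*/K$.
\end{definition}

For a spectral embedding, $\bP=\bA\bA^\top$ is an orthogonal projection of rank $K$. Hence $0\le g(C)\le1$ and $L^*=(1-c)K$. Problem~\eqref{eq:km} depends only on $\bP$, which is rational in all instances constructed below.

\subsection{Hardness of Exceeding $1-1/\ee$}
Both reductions use mutually unbiased bases. The following is a version of the construction in \cite{wocjan}.

\begin{lemma}[Incoherent bases]\label{lem:bases}
Let $p\ge4$ be a power of $4$ and $q=p^2$. One can construct, in time polynomial in $p$, rational orthogonal matrices $\bB_1,\ldots,\bB_p\in\R^{q\times q}$ such that $\bB_j\one_q=\one_q$ and, for $j\ne j'$, every entry of $\bB_j^\top\bB_{j'}$ is $\pm1/p$.
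\end{lemma}
\begin{proof}
Let $\bm H$ be the Kronecker power of $\frac12\one_4\one_4^\top-\bI_4$ of order $p$. It is orthogonal, fixes $\one_p$, and has entries $\pm p^{-1/2}$. Identify $[q]$ with the affine plane over the field with $p$ elements. The lines of the $j$-th slope partition the plane, and we let $\bB_j$ act as $\bm H$ on each of them. Two lines of different slopes meet in exactly one point, which gives the last claim.
\end{proof}

We also need the following result, which is established in the proof of \cite[Theorem~5.3]{feige}.

\begin{fact}\label{fact:feige}
For every $\eta>0$, there is an integer $k$ for which the following task is NP-hard. Given a universe of size $tD$ and a family of $D$-element subsets, with each element in at most $k$ of them, distinguish between:
\emph{(Yes)} some $t$ sets partition the universe;
\emph{(No)} any $t$ sets cover at most a fraction $1-1/\ee+\eta$ of it.
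\end{fact}

\begin{theorem}[Optimal inapproximability]\label{thm:np}
For every $\epsilon\in(0,1/\ee)$, there is $\gamma>0$ for which the following task is NP-hard. Given a centered spectral embedding and a number $V$ with $\gamma K\le V<K$, distinguish between
\[
 V^*\ge V\qquad\text{and}\qquad V^*\le(1-1/\ee+\epsilon)V.
\]
\end{theorem}
\begin{proof}
Take an instance from Fact~\ref{fact:feige} with $\eta=\epsilon/3$. We may assume that it has at least $t$ sets. By duplicating fewer than $t$ of them and doubling $k$, we may assume that it has exactly $\kappa t$ sets for an integer $\kappa\le k$, and that $k\ge2$. Index the sets by pairs $(b,j)\in[t]\times[\kappa]$. Let $p\ge k$ be a sufficiently large power of $4$, depending only on $\epsilon$, and let $q=p^2$.

\emph{Construction.} Let $\mathcal E$ be the direct sum of $t$ copies, called blocks, of $\one_q^\perp\subset\R^q$, and set $K=\dim\mathcal E=t(q-1)$. For a set $S$ with index $(b,j)$ and a symbol $\sigma\in[q]$, let $\bv_{S,\sigma}\in\mathcal E$ equal $\bB_j\bm e_\sigma-\one_q/q$ in block $b$ and zero elsewhere. By Lemma~\ref{lem:bases},
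\begin{equation}\label{eq:frame}
 \norm{\bv_{S,\sigma}}^2=1-\frac1q,\qquad
 \sum_\sigma\bv_{S,\sigma}=\bm0,\qquad
 |\ip{\bv_{S,\sigma}}{\bv_{S',\sigma'}}|\le\frac2p\quad\text{for }(S,\sigma)\ne(S',\sigma'),
\end{equation}
and $\sum_\sigma\bv_{S,\sigma}\bv_{S,\sigma}^\top$ is the projection onto block $b$.

For each element $u$, list the sets containing it as $S_1,\ldots,S_l$, where $l\le k$. For each $(\sigma_1,\ldots,\sigma_k)\in[q]^k$, create the sample
\[
 \by=\bv_{S_1,\sigma_1}+\cdots+\bv_{S_l,\sigma_l}.
\]
The \emph{star} $(S,\sigma)$ consists of the samples whose sum has a term with index $(S,\sigma)$. Each star has $\Delta=Dq^{k-1}$ samples, two distinct stars share at most $\Delta/q$ samples, and $n=tq\Delta$.

The symbols vary independently. Thus, by \eqref{eq:frame}, the samples sum to zero and all cross terms in $\sum_i\by_i\by_i^\top$ cancel. Each block carries $\kappa$ sets, so $\sum_i\by_i\by_i^\top=\kappa\Delta\bI_{\mathcal E}$. Therefore, the vectors $\ba_i=\by_i/\sqrt{\kappa\Delta}$, written in an orthonormal basis of $\mathcal E$, form a centered spectral embedding. Since $k$ and $q$ are constants, the construction takes polynomial time. Put
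\[
 V_0=\frac{n}{\kappa\Delta}=\frac{tq}{\kappa},\qquad V=\Big(1-\frac3q\Big)V_0.
\]
Then $K/(2k)\le V<K$, and we take $\gamma=1/(2k)$.

\emph{The Yes case.} The $tq$ stars of the $t$ partitioning sets are disjoint. The mean of $\by$ over the star $(S,\sigma)$ is $\bv_{S,\sigma}$, so each star has $g=(1-1/q)/\kappa$. Using $K-1\ge tq(1-2/q)$ of these stars gives $V^*\ge V$.

\emph{The No case.} We show that an arbitrary cluster $C\ne\emptyset$ is worth little more than its largest intersection with a star. For a star $s$, let $n_s=|C\cap s|$, and let $n_{\max}(C)=\max_sn_s$. Since $\sum_sn_s\le k|C|$, \eqref{eq:frame} gives
\[
 \Big\|\sum_{i\in C}\by_i\Big\|^2=\Big\|\sum_sn_s\bv_s\Big\|^2\le\sum_sn_s^2+\frac{2k^2|C|^2}{p}.
\]
By the Bonferroni inequality, the $\sqrt p$ largest numbers $n_s$ sum to at most $|C|+p\Delta/q=|C|+\Delta/p$. Every other $n_s$ is at most $k|C|/\sqrt p$. Hence
\[
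 \sum_sn_s^2\le n_{\max}(C)\Big(|C|+\frac\Delta p\Big)+\frac{k^2|C|^2}{\sqrt p}.
\]
Dividing by $|C|$ and using $n_{\max}(C)\le|C|$, we obtain
\begin{equation}\label{eq:star}
 \kappa\Delta\,g(C)\le n_{\max}(C)+\frac\Delta p+\frac{3k^2|C|}{\sqrt p}.
\end{equation}

For each cluster $C_j$ of an optimal partition, select a star attaining $n_{\max}(C_j)$. The clusters are disjoint, so $\sum_jn_{\max}(C_j)$ is at most the size of the union of the selected stars. Let $\pi_S$ be the fraction of symbols $\sigma$ for which $(S,\sigma)$ is selected. Then $\sum_S\pi_S\le K/q\le t$, and the union has size $nU(\bm\pi)$, where
\[
 U(\bm\pi)=\frac1{tD}\sum_u\Big(1-\prod_{S\ni u}(1-\pi_S)\Big).
\]
The function $U$ is nondecreasing on the unit cube and convex along every direction $\bm e_S-\bm e_{S'}$. As in pipage rounding \cite{ageev}, we can raise $\sum_S\pi_S$ to $t$ and then move pairs of fractional coordinates, without decreasing $U$, until we reach the indicator vector of $t$ sets. Thus, $U(\bm\pi)\le1-1/\ee+\epsilon/3$. Summing \eqref{eq:star} over the $K\le tq$ clusters yields
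\[
 V^*\le\Big(1-\frac1\ee+\frac\epsilon3+\frac{4k^2}{\sqrt p}\Big)V_0,
\]
which is at most $(1-1/\ee+\epsilon)V$ when $p$ is large enough.
\end{proof}

Since the gap is a constant fraction of $K$, it carries over to the cost.

\begin{corollary}[No approximation scheme]\label{cor:apx}
There is an absolute constant $\epsilon_0>0$ such that approximating $L^*$ within a factor of $1+\epsilon_0$ is NP-hard on centered spectral embeddings. For every fixed $\delta>0$, the same holds on spectral embeddings with $c\ge1-\delta$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:np} with $\epsilon=1/10$, choosing $p$ so large that $V\ge20$. The two cases give $L^*\le K-V$ and $L^*\ge K-V+V/4$.

For the second claim, replace $\bA$ by $\operatorname{diag}(\bA,\bI_s)$ with $s=\lceil K/\delta\rceil$, and use $K+s$ clusters. Making the new samples singletons shows that the explained fraction is at least $1-\delta$ and that the optimal cost does not increase. Conversely, every partition has $K$ clusters that contain no new sample. These have total value at most $V^*+1$, and the others have total value at most $s$. Thus, the optimal cost decreases by at most $1\le V/20$. In both claims, any $\epsilon_0<\gamma/5$ suffices.
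\end{proof}

\subsection{Hardness for Weakly Clustered Embeddings}
We next allow the explained fraction to tend to zero. For $\bm M\in\R^{h\times h}$, let $\norm{\bm M}_{2\to4}=\max_{\norm{\bz}=1}\norm{\bm M\bz}_4$. The exponential time hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables. The work \cite{barak} proved the following.

\begin{fact}\label{fact:24}
Under ETH, for every $\eta\in(0,1/2)$, no polynomial-time algorithm approximates $\norm{\bm M}_{2\to4}$ within a factor of $\exp((\log h)^\eta)$.
\end{fact}

A large $2\to4$ norm exhibits only one small cluster. Our reduction replicates that cluster until its copies contain a constant fraction of the samples.

\begin{theorem}[No constant ratio in general]\label{thm:eth}
Under ETH, for every $\eta\in(0,1/2)$, no polynomial-time algorithm approximates $V^*$ within a factor of $\exp((\log n)^\eta)$ on centered spectral embeddings.
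\end{theorem}
\begin{proof}
Let $\bm M\ne\bm0$ be rational. After padding with zeros and rescaling, we may assume that $h\ge2$ is a power of $2$ and that $\bm\Sigma=\bm M^\top\bm M/h$ satisfies $1/4\le\norm{\bm\Sigma}_2\le1$. By Jensen's inequality, $\mu:=\norm{\bm M}_{2\to4}^4/h\ge\norm{\bm\Sigma}_2^2\ge1/16$. Recall that the values of a uniformly random polynomial of degree at most three over a finite field are uniform and 4-wise independent.

\emph{A well-conditioned distribution.} With probability $1/2$, take a uniformly random row of $\bm M$. Otherwise, take a vector of $h$ uniform 4-wise independent signs. Multiply the result by an independent random sign and call it $\bzeta$. We can realize $\bzeta$ as a function of a uniform element of a field $\mathbb F$ of size $m=4h^4$. Its law is symmetric, $\norm{\bzeta}_1\le h$, and
\begin{equation}\label{eq:zeta}
 \tfrac12\bI_h\preceq\E\,\bzeta\bzeta^\top\preceq\bI_h,\qquad
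 \beta:=\max_{\norm{\bz}=1}\E\ip{\bzeta}{\bz}^4\in\Big[\frac\mu2,\frac{\mu+3}2\Big]\subseteq\Big[\frac\mu2,25\mu\Big].
\end{equation}
In particular, $\beta\ge1/4$, and it suffices to estimate $\beta$.

\emph{Construction.} Choose a power $p$ of $4$ in $[8mh^2,32mh^2]$, let $q=p^2$, and put
\[
 \bm\Phi_\sigma=[\bB_1\bm e_\sigma,\ldots,\bB_h\bm e_\sigma]\in\R^{q\times h},\qquad\sigma\in[q].
\]
Lemma~\ref{lem:bases} gives $\sum_\sigma\bm\Phi_\sigma\bm\Phi_\sigma^\top=h\bI_q$ and $\bm\Phi_\sigma^\top\bm\Phi_\sigma\succeq(1-h/p)\bI_h\succeq\frac12\bI_h$.

We build one instance for each $R\in\{1,2,4,\ldots,m/2\}$. Let $\omega_1,\ldots,\omega_R\in\mathbb F$ be uniform and 4-wise independent, let $\bzeta_r=\bzeta(\omega_r)$, and let $\hat\sigma\in[q]$ be uniform and independent of them. Set
\[
 \by=(\bm\Phi_{\hat\sigma}\bzeta_1,\ldots,\bm\Phi_{\hat\sigma}\bzeta_R)\in\R^K,\qquad K=Rq.
\]
Let the rows of $\bm Y$ be the values of $\by$ on the $n=qm^4$ equally likely outcomes. We have $\E\by=\bm0$ and $\frac h{2q}\bI_K\preceq\E\,\by\by^\top\preceq\frac hq\bI_K$. Thus, $\bA=\bm Y(\bm Y^\top\bm Y)^{-1/2}$ is a centered spectral embedding. Viewing clusters as events, its optimal value $V_R^*$ satisfies
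\begin{equation}\label{eq:gamma}
 \Gamma_R\le\frac hqV_R^*\le2\Gamma_R,\qquad
 \Gamma_R:=\max_{\{C_j\}}\sum_{j=1}^K\frac{\norm{\E[\by\,1_{C_j}]}^2}{\Pr(C_j)}.
\end{equation}
We claim that
\begin{equation}\label{eq:sandwich}
 \frac1{16}\sqrt{\frac{\beta}{\log_2m}}\le\max_R\frac{\Gamma_R}{\sqrt R}\le4\sqrt\beta.
\end{equation}

\emph{Upper bound.} If $\sum_r\norm{\bz_r}^2=1$, then 4-wise independence and \eqref{eq:zeta} give
\[
 \E\Big(\sum_r\ip{\bzeta_r}{\bz_r}\Big)^4\le\beta+3\le13\beta.
\]
For a cluster $C$, let $C^\sigma=C\cap\{\hat\sigma=\sigma\}$ and $\bm s_\sigma=\E[(\bzeta_1,\ldots,\bzeta_R)1_{C^\sigma}]$. H\"older's inequality on the event $\{\hat\sigma=\sigma\}$ yields $\norm{\bm s_\sigma}^2\le\sqrt{13\beta/q}\,\Pr(C^\sigma)^{3/2}$. The unit vectors $\bB_j\bm e_\sigma$ have pairwise inner products of magnitude at most $1/p$. Since $\norm{\bzeta_r}_1\le h$, it follows that
\[
 \norm{\E[\by\,1_C]}^2\le\sum_\sigma\norm{\bm s_\sigma}^2+\frac{Rh^2}p\Pr(C)^2
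 \le\sqrt{13\beta/q}\,\Pr(C)^{3/2}+\frac1{16}\Pr(C)^2.
\]
Divide by $\Pr(C)$ and sum over a partition. As $\sum_j\Pr(C_j)^{1/2}\le\sqrt K$, we obtain $\Gamma_R\le\sqrt{13\beta R}+1/16\le4\sqrt{\beta R}$.

\emph{Lower bound.} Let $\bz$ attain $\beta$, and order the numbers $\ip{\bzeta(\omega)}{\bz}$, $\omega\in\mathbb F$, as $t_1\ge\cdots\ge t_m$. By symmetry, $t_{m/2}\ge0$ and
\[
 \frac{\beta m}2=\sum_{i\le m/2}t_i^4\le\sum_{l\in\{1,2,4,\ldots,m/2\}}l\,t_l^4.
\]
Hence, for some such $l$ and $R=m/(2l)$, we have $t_l^4\ge\beta R/\log_2m$. Let $\Omega\subset\mathbb F$ consist of the $l$ elements giving $t_1,\ldots,t_l$, so that $\Pr(\omega_r\in\Omega)=1/(2R)$. Let $C_{\sigma,r}$ be the event that $\hat\sigma=\sigma$ and that $r$ is the only index with $\omega_r\in\Omega$. These $K$ events are disjoint, and pairwise independence gives $\Pr(C_{\sigma,r})\ge1/(4K)$. Moreover,
\[
 \norm{\E[\by\mid C_{\sigma,r}]}^2\ge\tfrac12\norm{\E[\bzeta_r\mid C_{\sigma,r}]}^2\ge t_l^2/2.
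\]
Using $K-1\ge K/2$ of them as clusters gives $\Gamma_R\ge t_l^2/16$. This proves \eqref{eq:sandwich}.

By \eqref{eq:zeta}--\eqref{eq:sandwich}, approximating every $V_R^*$ within a factor $\alpha$ determines $\norm{\bm M}_{2\to4}$ within a factor $\mathcal O(\alpha^{1/2}\log^{1/4}h)$. Since $n$ is polynomial in $h$, the choice $\alpha=\exp((\log n)^\eta)$ contradicts Fact~\ref{fact:24} for any exponent in $(\eta,1/2)$.
\end{proof}

\section{The Proposed Approximation Algorithms}
In this section, we describe a greedy method for the value and a rounding method for the cost, and we then bound their approximation ratios. Throughout, $\epsilon\in(0,1/2]$ is fixed.

\subsection{Proposed Algorithms}
Both methods use the set $\mathcal Z$ of averages of $\lceil1/\epsilon\rceil$ samples, with repetitions allowed. As observed in \cite{inaba}, the average $\bz$ of that many independent uniform samples from a cluster $C$ satisfies $\E\sum_{i\in C}\norm{\ba_i-\bz}^2\le(1+\epsilon)\ell(C)$. Hence some $\mathcal S^*\subseteq\mathcal Z$ with $|\mathcal S^*|\le K$ satisfies
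\begin{equation}\label{eq:candidates}
 \sum_i\min_{\bz\in\mathcal S^*}\norm{\ba_i-\bz}^2\le(1+\epsilon)L^*.
\end{equation}

The \emph{greedy method} works with the function
\[
 F(\mathcal S)=\sum_i\max_{\bz\in\mathcal S\cup\{\bm0\}}\big(\norm{\ba_i}^2-\norm{\ba_i-\bz}^2\big),\qquad\mathcal S\subseteq\mathcal Z,
\]
which is nondecreasing and submodular with $F(\emptyset)=0$ \cite{gomes}. Starting from $\mathcal S=\emptyset$, it adds the candidate that increases $F$ the most, $K-1$ times. It then assigns each sample to its nearest point of $\mathcal S\cup\{\bm0\}$. If $K<1/\epsilon$, it instead tries all sets of at most $K$ candidates.

The \emph{rounding method} starts from the linear program
\begin{equation}\label{eq:lp}
 \min_{\bm u,\by\ge0}\ \sum_i\sum_{\bz\in\mathcal Z}u_{i\bz}\norm{\ba_i-\bz}^2
 \quad\text{s.t.}\quad\sum_{\bz}u_{i\bz}=1,\quad u_{i\bz}\le y_{\bz},\quad\sum_{\bz}y_{\bz}\le K.
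\end{equation}
Given an optimal solution and a nonempty set $C$, let $w_C$ be the sum over $\bz$ of the length of the set of levels $s\in(0,y_{\bz})$ with $\{i:u_{i\bz}>s\}=C$. At most $n|\mathcal Z|$ weights are nonzero. By \eqref{eq:candidates},
\begin{equation}\label{eq:weights}
 \sum_{C\ni i}w_C=1\quad(i\in[n]),\qquad\sum_Cw_C\le K,\qquad\sum_Cw_C\,\ell(C)\le(1+\epsilon)L^*.
\end{equation}

More generally, we call $\bm w\ge0$ a \emph{packing} if $\sum_Cw_C\le K$ and $\nu_i:=1-\sum_{C\ni i}w_C\ge0$ for all $i$. With a packing we associate
\[
 \bZ=\sum_C\frac{w_C}{|C|}\one_C\one_C^\top,\qquad\theta_i=Z_{ii},\qquad\theta(C)=\sum_{i\in C}\theta_i,
\]
where $\one_C$ is the indicator vector of $C$. The method is stated in Algorithm~\ref{alg}. Its second step removes the sets that would make the number of clusters fluctuate too much.

\begin{algorithm}[t]
\caption{Clock rounding for a spectral embedding}\label{alg}
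\begin{algorithmic}[1]
\STATE Solve \eqref{eq:lp}, and form $\bm w$ and $\theta$.
\STATE Simultaneously set $w_C=0$ for all $C$ with $\theta(C)>4/\epsilon$, and update $\nu_i$.
\STATE Draw independent exponential clocks, one of rate $w_C$ for each set $C$ and a private one of rate $\nu_i$ for each sample $i$. A clock of rate zero never rings.
\STATE Assign each sample to the first clock to ring among its private clock and those of the sets containing it. Let $T_C$ be the set of samples assigned to $C$.
\STATE Keep the $K-1$ sets $T_C$ with the largest $g(T_C)$, or all of them if there are fewer. Put the remaining samples in one cluster.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Analysis}
We first show that the greedy method matches Theorem~\ref{thm:np}.

\begin{theorem}[Matching guarantee]\label{thm:greedy}
For every data matrix, the greedy method runs in polynomial time and returns a partition of value at least $(1-1/\ee)V^*-\epsilon\norm{\bA}^2$. On a spectral embedding with explained fraction $c$, this equals $(1-1/\ee-\epsilon/c)V^*$.
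\end{theorem}
\begin{proof}
If $K<1/\epsilon$, then \eqref{eq:candidates} gives value at least $V^*-\epsilon L^*$. Otherwise, the returned value is at least $F(\mathcal S)$. Each greedy step closes at least a fraction $1/K$ of the gap to $F(\mathcal S^*)$ \cite{nwf}, and $(1-1/K)^{K-1}\le1/\ee+1/K$. By \eqref{eq:candidates},
\[
 F(\mathcal S)\ge(1-1/\ee-\epsilon)(V^*-\epsilon L^*)\ge(1-1/\ee)V^*-\epsilon(V^*+L^*).\qedhere
\]
\end{proof}

From now on, $\bA$ is a spectral embedding. Run Steps 3 and 4 of Algorithm~\ref{alg} on any packing $\bm w$, and define
\[
 \varphi_C=\frac{|T_C|}{|C|},\qquad N=\sum_C\varphi_C,\qquad
 L(\bm w)=K-\ip{\bP}{\bZ}=K-\sum_Cw_C\,g(C)\ge0.
\]
Both $\varphi_C$ and $g(T_C)$ lie in $[0,1]$. Lowering the $\varphi_C$ by a total of $(N-K+1)_+$ makes their sum at most $K-1$. Thus, the value returned by Step 5 is at least
\begin{equation}\label{eq:top}
 \sum_C\varphi_C\,g(T_C)-(N-K+1)_+.
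\end{equation}
The next two lemmas control the two terms. The weight $\varphi_C$ cancels the random denominator of $g(T_C)$, so the first term depends only on pairs of samples.

\begin{lemma}[Expected value]\label{lem:value}
Let $\psi(s)=s/(2-s^2)$. For every $c\in[3/5,1]$,
\[
 \E\sum_C\varphi_C\,g(T_C)\ge K\psi(c)+\psi'(c)\big(\ip{\bP}{\bZ}-cK\big).
\]
\end{lemma}
\begin{proof}
Put $x_{ii}=1$ and $x_{ij}=\sum_{C\ni i,j}w_C$ for $i\ne j$. The clocks available to $i$ or $j$ have total rate $2-x_{ij}$. For $i,j\in C$, both samples are assigned to $C$ exactly when its clock rings first among these, which has probability $w_C/(2-x_{ij})$. Since $\varphi_Cg(T_C)=|C|^{-1}\sum_{i,j\in T_C}P_{ij}$,
\begin{equation}\label{eq:pairs}
 \E\sum_C\varphi_C\,g(T_C)=\sum_{i,j}\frac{P_{ij}Z_{ij}}{2-x_{ij}}.
\end{equation}
The function $\psi$ is convex on $[0,1]$, and its tangent at $c$ is $s\mapsto as-b$, where
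\[
 a=\frac{2+c^2}{(2-c^2)^2},\qquad b=\frac{2c^3}{(2-c^2)^2}.
\]
For $c\ge3/5$, we have $a+b\ge1$. Let $W_{ij}=\sum_{C\ni i,j}w_C/|C|^2$. We claim that
\begin{equation}\label{eq:onepair}
 \frac{P_{ij}Z_{ij}}{2-x_{ij}}\ge aP_{ij}Z_{ij}-b\,|P_{ij}|\sqrt{W_{ij}}.
\end{equation}
This is trivial if $W_{ij}=0$. Otherwise, let $s=Z_{ij}/\sqrt{W_{ij}}$. The Cauchy--Schwarz inequality gives $s^2\le x_{ij}\le1$, and hence
\[
 as-b\le\psi(s)\le\frac s{2-x_{ij}}\le s\le as+b.
\]
Multiplying by $P_{ij}\sqrt{W_{ij}}$ proves \eqref{eq:onepair} for either sign of $P_{ij}$. Finally, $\sum_{i,j}P_{ij}^2=K$ and $\sum_{i,j}W_{ij}=\sum_Cw_C\le K$, so $\sum_{i,j}|P_{ij}|\sqrt{W_{ij}}\le K$. Therefore, \eqref{eq:pairs} is at least $a\ip{\bP}{\bZ}-bK$, which is the stated bound.
\end{proof}

\begin{lemma}[Number of clusters]\label{lem:count}
For every packing $\bm w$, the sets with $\theta(C)>4/\epsilon$ have total weight at most $4\epsilon L(\bm w)$. If their total weight is zero, then
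\[
 \E(N-K+1)_+\le\epsilon L(\bm w)+11/\epsilon^2.
\]
\end{lemma}
\begin{proof}
Let $\xi_i=1/|C|$ if $i\in T_C$, and $\xi_i=0$ if $i$ is assigned to its private clock. Then $N=\sum_i\xi_i$, $\E\xi_i=\theta_i$, and $\E N=\operatorname{tr}\bZ\le K$. The triangle inequality and Jensen's inequality give $\norm{\bZ\bm e_i}\le\E\sqrt{\xi_i}\le\sqrt{\theta_i}$. Also, $\norm{\bZ}^2\ge2\ip{\bP}{\bZ}-\norm{\bP}^2=K-2L(\bm w)$. With $H_C=\sum_{i\in C}(|C|^{-1/2}-\theta_i^{1/2})^2$, we obtain
\begin{equation}\label{eq:hellinger}
 \sum_Cw_CH_C+\sum_i\nu_i\theta_i=\sum_i\E\big(\sqrt{\xi_i}-\sqrt{\theta_i}\big)^2
 \le2\big(\operatorname{tr}\bZ-\norm{\bZ}^2\big)\le4L(\bm w).
\end{equation}
If $\theta(C)>4/\epsilon$, then $H_C\ge(\sqrt{\theta(C)}-1)^2\ge1/\epsilon$. This proves the first claim.

For $i\ne j$, condition on the first clock to ring among those available to $i$ or $j$. If it is available to only one of them, then by memorylessness the variable $\xi$ of the other keeps its unconditional law. Such clocks contribute nothing to the covariance, so
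\[
 \operatorname{Cov}(\xi_i,\xi_j)=\sum_{C\ni i,j}\frac{w_C}{2-x_{ij}}\Big(\frac1{|C|}-\theta_i\Big)\Big(\frac1{|C|}-\theta_j\Big).
\]
For $i=j$, the same formula holds with the additional term $\nu_i\theta_i^2\le\nu_i\theta_i$. If $\theta(C)\le4/\epsilon$, then the Cauchy--Schwarz inequality gives
\[
 \Big(\sum_{i\in C}\Big|\frac1{|C|}-\theta_i\Big|\Big)^2\le2\big(1+\theta(C)\big)H_C\le\frac{10}\epsilon H_C.
\]
Under the second hypothesis, \eqref{eq:hellinger} therefore implies $\operatorname{Var}N\le40L(\bm w)/\epsilon$. It follows that
\[
 \E(N-K+1)_+\le1+\sqrt{40L(\bm w)/\epsilon}\le1+\epsilon L(\bm w)+10/\epsilon^2.\qedhere
\]
\end{proof}

The additive term in Lemma~\ref{lem:count} matters only when $L^*$ is bounded. For that case, let $L_k^*$ be the optimal cost with $k$ clusters. We use the following result of \cite{abs}.

\begin{fact}\label{fact:abs}
For fixed $\alpha,\epsilon>0$, there is a randomized algorithm, polynomial in the input size and in $k$, that finds with constant probability a partition into $k$ clusters of cost at most $(1+\epsilon)L_k^*$ whenever $L_{k-1}^*>(1+\alpha)L_k^*$.
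\end{fact}

\begin{theorem}[Approximation of the cost]\label{thm:cost}
For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm that, given any spectral embedding, returns with probability at least $2/3$ a partition of cost at most
\[
 \Big(\frac{2+c}{2-c^2}+\epsilon\Big)L^*\le(3+\epsilon)L^*.
\]
The algorithm does not need to know the explained fraction $c$.
\end{theorem}
\begin{proof}
Let $\rho=(2+c)/(2-c^2)\in[1,3]$, so that $K(1-\psi(c))=\rho L^*$. In each of three cases, we give a procedure that attains the ratio $\rho+\mathcal O(\epsilon)$. Running all of them, keeping the best partition, and rescaling $\epsilon$ proves the theorem.

\emph{Case 1: $c<3/5$.} Here $\psi(c)\le(1-1/\ee)c$ and $K\le5L^*/2$. By Theorem~\ref{thm:greedy}, the greedy method has cost at most $(\rho+5\epsilon/2)L^*$.

\emph{Case 2: $c\ge3/5$ and $L^*\ge\epsilon^{-3}$.} By \eqref{eq:weights} and $\norm{\bA}^2=K$, the initial weights in Algorithm~\ref{alg} satisfy $L(\bm w)=\sum_Cw_C\ell(C)\le(1+\epsilon)L^*$. Let $\bm w'$ be the packing after Step 2, with matrix $\bZ'$. Since $g\le1$, Lemma~\ref{lem:count} gives
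\[
 L(\bm w')\le(1+4\epsilon)L(\bm w)\le(1+7\epsilon)L^*,
\]
that is, $\ip{\bP}{\bZ'}-cK\ge-7\epsilon L^*$. Removing weight only decreases $\theta$, so the second part of Lemma~\ref{lem:count} applies to $\bm w'$. We combine it with \eqref{eq:top}, Lemma~\ref{lem:value}, and $0<\psi'(c)\le3$. The expected cost is then at most
\[
 \rho L^*+21\epsilon L^*+\epsilon(1+7\epsilon)L^*+11/\epsilon^2\le(\rho+37\epsilon)L^*.
\]
By Markov's inequality, the best of $\mathcal O(1/\epsilon)$ independent runs is within a factor $1+\epsilon$ of this bound with probability at least $2/3$.

\emph{Case 3: $L^*<\epsilon^{-3}$.} Let $J=\lceil2\epsilon^{-3}\rceil$, and define $\alpha$ by $(1+\alpha)^J=1+\epsilon$. If $K\le J$, trying all sets of at most $K$ candidates gives cost at most $(1+\epsilon)L^*$. Otherwise, $g\le1$ implies
\[
 L_{K-J}^*\ge J>(1+\alpha)^JL_K^*.
\]
Hence there is a largest $k\in\{K-J+1,\ldots,K\}$ with $L_{k-1}^*>(1+\alpha)L_k^*$. By maximality, $L_k^*\le(1+\epsilon)L^*$. Run the algorithm of Fact~\ref{fact:abs} a constant number of times for each of these $J$ values of $k$, stopping each run at its time bound. With probability at least $2/3$, this gives cost at most $(1+\epsilon)^2L^*$.
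\end{proof}

\subsection{Application to the Riemannian DC Model}
The DC model of \cite{xu} replaces the constraint $\norm{\bX}_0=n$ in \eqref{eq:km} by a penalty with parameter $\tau$. By \cite[Theorem~2]{xu}, its optimal value on a spectral embedding is $-V^*$ once $\tau>8K^2\sqrt n$. Theorems~\ref{thm:np} and \ref{thm:eth} therefore apply to that model. Our instances are also unchanged, up to a rotation, by the singular-vector preprocessing in \cite{xu}. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time combination of initialization, penalty, local solver, and Lloyd refinement can guarantee a constant ratio above $1-1/\ee$ for the reported objective.

In summary, $1-1/\ee$ is the best ratio for the explained variance that is attainable, up to an arbitrarily small loss, for every constant explained fraction. Under ETH, the restriction to a constant fraction cannot be dropped. The cost admits no PTAS unless $\mathrm P=\mathrm{NP}$, but it can be approximated within $3+\epsilon$. We have not determined the best ratio for a given value of $c$, since $\gamma$ in Theorem~\ref{thm:np} depends on $\epsilon$, and a gap remains between $1+\epsilon_0$ and $3$ for the cost. Our algorithms take time $n^{\mathrm{poly}(1/\epsilon)}$, and whether a local method on the manifold can attain the same guarantees remains open.

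\end{document}
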